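# Undirected Connected Facility Location with Arbitrary Costs: The Cut Model Has a Constant Gap on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The customer-based cut model for connected facility location (ConFL) has a constant integrality gap when core and assignment costs are proportional to one metric. For general costs its gap is unbounded. We ask on which undirected networks the gap is bounded for *all* nonnegative edge and opening costs.

We introduce a parameter of the network, its contact number $\kappa$, and round every fractional solution in polynomial time at a loss of at most $400(\kappa+1)$. If the network, assignment edges included, is planar, the gap is therefore constant. If it has no $K_h$ minor, the gap is $O(h\sqrt{\log h})$. Conversely, every network whose root is adjacent to all other nodes admits costs with gap $\Omega(\log\kappa)$, even for the common flow model. A class of such networks thus has a bounded gap exactly when its contact number is bounded. Both the linear and the logarithmic order are attained.

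On networks excluding a fixed minor, the gap remains constant when core nodes carry costs, and when assignment costs are distances in a separate copper layer of the network. In particular, we obtain a constant-factor approximation for node-weighted group Steiner trees whenever the graph, extended by one node per group, excludes a fixed minor.

**Keywords:** Facility Location, Group Steiner Trees, LP-relaxations, Integrality Gap, Graph Minors.

## 1 Preliminary Discussion

In a fiber-to-the-curb project, an operator chooses street cabinets, joins them to a central office by fiber, and serves every customer from a cabinet over copper. The price of a fiber route depends on digging and on available ducts. The price of an assignment depends on the copper already in the ground. There is little reason for the two to come from the same metric.

Gollowitzer and Ljubić [12] accordingly study MIP models for this problem under general costs. They distinguish "F" models, which connect open facilities to the root, from "R" models, which connect customers to the root. They show that the gap of the former can be linear in the number of facilities. For the R-type cut model they quote a constant bound, but it needs the metric assumption that they set out to avoid.

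Some assumption is necessary, because ConFL contains set cover. We show that it can be placed entirely on the network, leaving the costs free.

### 1.1 Which Networks Have a Small Gap? - Definitions and Results

A *network* is an undirected graph $G$ whose nodes are divided into *core nodes* $S$ and *customers* $R$. There is a set of *facilities* $F\subseteq S$ and a *root* $r\in F$. Each edge is either a *core edge* inside $S$ or an *assignment edge* between $F$ and $R$. We assume that $G[S]$ is connected and that every customer has a neighbor.

**Definition 1 (ConFL).** An instance consists of a network, edge costs $c_e\ge0$ and opening costs $f_i\ge0$. A solution chooses a tree in $G[S]$ containing $r$, opens some facilities of the tree, and gives each customer an assignment edge to an open facility. It pays for the tree, the open facilities and the assignment edges. The minimum cost is denoted by $OPT$.

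The root is always open, so we may take $f_r=0$. In an instance *with node costs*, a solution also pays $w_v\ge0$ for each tree node $v\ne r$. Node costs are absent unless we mention them.

Let $\gamma(G)$ be the supremum of $OPT/v_{LP}(CUT_R)$ over all edge and opening costs on $G$. Here $v_{LP}(CUT_R)$ is the LP value of the customer-based cut model, recalled in Section 3.

**Definition 2 (Contact number).** A *piece* is a nonempty subset of $S\setminus\{r\}$ inducing a connected subgraph. The *contact number* $\kappa(G)$ is the largest integer $\kappa$ with the following property: for some $m\ge1$ there are $m$ disjoint pieces and $m$ customers such that each of these customers has a neighbor in at least $\kappa$ of the pieces. If there is no piece or no customer, $\kappa(G)=0$.

**Theorem 1.** *Every network satisfies $\gamma(G)\le400(\kappa(G)+1)$. A solution within this factor of the LP value can be computed in deterministic polynomial time.*

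Contracting the pieces in Definition 2 gives a bipartite minor of $G-r$ with $2m$ nodes and at least $\kappa m$ edges. A bipartite planar graph on $2m$ nodes has fewer than $4m$ edges. A graph of treewidth $\tau$ on $2m$ nodes has at most $2\tau m$ edges. A graph without a $K_h$ minor has average degree $O(h\sqrt{\log h})$ [19, 26]. These facts give Table 1.

| Assumption on $G-r$, assignment edges included | $\kappa(G)$ | $\gamma(G)$ |
|---|---|---|
| planar | $\le3$ | $O(1)$ |
| treewidth $\tau\ge1$ | $\le2\tau$ | $O(\tau)$ |
| no $K_h$ minor | $O(h\sqrt{\log h})$ | $O(h\sqrt{\log h})$ |

Table 1: Consequences of Theorem 1

We call the root *universal* if it is adjacent to every other node. Edges from the root to core nodes model direct backbone access, and edges to customers model penalties for leaving them unserved. Any instance can be given a universal root by adding prohibitively expensive edges, and this does not change $\kappa$.

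**Theorem 2.** *If the root of $G$ is universal and $\kappa=\kappa(G)$ exceeds an absolute constant, then $\gamma(G)\ge\frac18\lfloor\frac14\log_2\kappa\rfloor$. Half of this bound holds for the common flow model $CF_R$ of [12].*

The model $CF_R$ is the strongest one in [12], and the multi-commodity flow model $MCF_R$ is equivalent to $CUT_R$. Hence the two theorems give the following characterization.

**Corollary 1.** *On a class of networks with universal roots, each of the models $CUT_R$, $MCF_R$ and $CF_R$ has a bounded integrality gap if and only if the contact number is bounded on the class.*

With node costs the contact number is no longer sufficient. The node-weighted Steiner tree problem has $\kappa\le1$ and contains set cover. Excluding a minor still suffices.

**Theorem 3.** *For every $h$ there is a constant $C_h$ such that, on instances with node costs whose network has no $K_h$ minor, a solution of cost at most $C_h\,v_{LP}(CUT_R)$ can be computed in deterministic polynomial time.*

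Section 2 discusses earlier work. Section 3 recalls the model and transforms its fractional solutions. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5. Section 6 treats node costs and assignment costs defined by a copper network.

## 2 Literature Review

**Metric Costs** Gupta et al. [14] introduced the cut model and rounded it within a factor of 10.66. Swamy and Kumar [25] obtained 8.55 by a primal-dual method. Sampling algorithms reach the ratios 4 [6] and 3.19 [13]. These arguments use the common metric to pay for a move between two facilities near the same customer. Under general costs, two such facilities can be arbitrarily far apart in the core.

**General Costs** Gollowitzer and Ljubić [12] compare the relaxations with each other, and Leitner et al. [20] study facets in the asymmetric case.

### 2.1 Related Problems

**Group Steiner Trees** With zero assignment and opening costs, ConFL is the rooted group Steiner tree problem, and the groups are the neighborhoods of the customers. For $n$ nodes and $k$ groups, the cut relaxation has gap $O(\log^2n\log k)$ [7, 10]. Gap and hardness bounds of nearly $\log^2k$ hold already on trees [16, 17]. Recent preprints sharpen the approximability on general graphs [27, 28] and give superpolylogarithmic hardness for node weights [29]. For groups of size at most $q$, threshold rounding loses $O(q)$ [24]. Since $\kappa\le q$, Theorem 1 contains that bound up to a constant.

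**Planar and Minor-Free Graphs** The closest work is that of Demaine, Hajiaghayi and Klein [5]. They prove a constant gap for node-weighted Steiner trees in minor-free graphs. They also give an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation for edge-weighted planar group Steiner trees whose groups are faces. Bateni et al. [2] improve the latter to an approximation scheme. For that case our approximation ratio is thus weaker than theirs, and our contribution is the bound against the LP.

For planar directed Steiner trees there is an $O(\log k)$-approximation [8] and a gap bound of $O(\log^2k)$ [3]. Both apply to planar ConFL with node costs and no opening costs. A constant gap is known for quasi-bipartite minor-free digraphs [9].

To our knowledge, no constant gap was known for planar ConFL with general costs. We also know of no earlier constant-factor approximation for minor-free networks, or for planar networks with node costs.

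**Borrowed Techniques** Selecting disjoint balls by increasing radius and connecting their centers is standard in metric facility location [14, 23]. Defining a radius by a threshold on what the ball contains follows Mettu and Plaxton [22]. Balls whose radius is proportional to the distance from a fixed set are familiar from Whitney covers. Section 6 uses orientations of sparse graphs, as Bansal and Umboh [1] do for dominating sets, and the sampling argument of Clarkson and Shor [4].

Our radii are defined by flow to the root rather than by assignment costs. The main new step is Lemma 3, which connects these radii to the contact number.

## 3 Formulations

### 3.1 The Cut Set Formulation

Replace each core edge by two opposite arcs of the same cost, and direct each assignment edge towards its customer. A node cost $w_v$ is added to every arc entering $v$. Let $\delta^-(U)$ be the set of arcs entering $U$. The LP-relaxation of the model in [12] is

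$$(CUT_R)\qquad\min\ \sum_a c_ax_a+\sum_{i\in F}f_iz_i$$

$$x(\delta^-(U))\ge\sum_{i\in U}x_{ik}\qquad\forall U\subseteq S\setminus\{r\},\ \forall k\in R\tag{1}$$

$$\sum_{i\in F}x_{ik}=1\qquad\forall k\in R\tag{2}$$

$$x_{ik}\le z_i\qquad\forall i\in F,\ \forall k\in R\tag{3}$$

together with $z_r=1$ and $0\le x,z\le1$. Variables of absent arcs are zero.

By a *fractional solution* we mean any $(x,z)\ge0$ satisfying (1)–(3). We prove Theorems 1 and 3 relative to the cost of an arbitrary fractional solution.

### 3.2 Transformation Into Link Systems

The following language lets us treat edge costs and node costs together.

**Definition 3 (Link system).** A link system has a finite set of *points*, including $r$, and a family of *links*. Each link $e$ is a set of points with a cost $c_e\ge0$ and a capacity $x_e\ge0$. The bipartite *incidence graph* of points and links is connected.

A *path* is a path between two points in the incidence graph, and its cost is the total cost of its links. A *flow* assigns nonnegative weights to paths so that the weight through each link is at most its capacity.

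Each customer $k$ has its own set of points, called *ports*, and a flow $\varphi_k$ of total weight one from these ports to $r$. The capacities apply to each flow separately. A *solution* is a set of links connecting some port of every customer to $r$.

We write $L=\sum_ec_ex_e$. Let $\operatorname{dist}(p,q)$ be the minimum cost of a path from $p$ to $q$. This function is symmetric and satisfies the triangle inequality. The *ball* $B(p,t)$ consists of the points at distance at most $t$ from $p$.

A link system is *$s$-sparse* if, for any $m\ge0$ node-disjoint trees in the incidence graph that avoid $r$, at most $m$ customers have ports in $s$ or more of the trees.

**Lemma 1.** *A fractional solution of cost $L$ for an instance without node costs yields a $(2\kappa(G)+2)$-sparse link system with the same value $L$, in which every link has two points. Each solution of this system gives a ConFL solution of no greater cost.*

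*Proof.* The points are the core nodes, a copy $i'$ of each facility $i$, and a port $p_{ik}$ for each assignment edge $\{i,k\}$. There are three kinds of links:

- each core edge $\{u,v\}$, with its cost and capacity $x_{uv}+x_{vu}$;
- the link $\{i,i'\}$, with cost $f_i$ and capacity $z_i$;
- the link $\{i',p_{ik}\}$, with cost $c_{ik}$ and capacity $x_{ik}$.

Fix a customer $k$. By (1) and the max-flow min-cut theorem, the core arcs can carry $x_{ik}$ units from $r$ to all facilities $i$ simultaneously. Extend this flow to the ports, using (3), and reverse it. By (2) we obtain $\varphi_k$.

A path from $p_{ik}$ to $r$ pays for assigning $k$ to $i$, for opening $i$, and for a core path from $i$ to $r$. This proves the statement about solutions.

For sparsity, put $\kappa=\kappa(G)$. Definition 2 implies that, for any $m'$ disjoint pieces, at most $m'$ customers have neighbors in more than $\kappa$ of them.

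Consider $m$ disjoint trees avoiding $r$, of which $m_1$ contain a core node. The core nodes of such a tree form a piece, and the piece contains $i$ whenever the tree contains $p_{ik}$. Each remaining tree contains ports of at most one facility $i$. If there is such a facility and $i\ne r$, associate the piece $\{i\}$ with the tree. We now have two families of disjoint pieces, of sizes $m_1$ and at most $m-m_1$.

A customer has at most one port per facility. If it has ports in $2\kappa+2$ trees, then after ignoring its port at $r$ it still has neighbors in $\kappa+1$ pieces of one family. There are at most $m_1+(m-m_1)$ such customers. □

Suppose a path starts in a ball $B$ with $r\notin B$ and ends at $r$. Its *exit link* is its first link not contained in $B$. Its *head* consists of its links up to and including the exit link.

**Observation 1.** *Let $B=B(p,t)$ with $r\notin B$, and consider a path to $r$ that starts within distance $t'\le t$ of $p$.*

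*a) Every link of the head meets $B$, the head costs more than $t-t'$, and the exit link has positive cost.*

*b) The points of $B$ and the links contained in $B$ form a connected subgraph of the incidence graph.*

For a), the exit link contains both a point of $B$ and a point outside $B$, and the latter can be reached along the head. For b), all links of a shortest path from $p$ to a point of $B$ are contained in $B$.

## 4 Rounding Framework

Throughout this section the link system is $s$-sparse for an integer $s\ge1$, and

$$\varepsilon=\frac1{8s}.$$

A set of points is *light* if it does not contain $r$ and every flow from it to $r$ has weight less than $\varepsilon$. Let $\rho(p)$ be the least $t\ge0$ for which $B(p,t)$ is not light. It can be found by polynomially many maximum flow computations.

**Algorithm 1.**

1. Start with $H=\{r\}$. Scan the other points by nondecreasing $\rho$, and add $p$ to $H$ if $\operatorname{dist}(p,H)>4\rho(p)$.
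2. Connect $H$ by an approximate Steiner tree, the *backbone*.
3. For each customer, add a cheapest path from one of its ports to $H$.

For the final set $H$, write $D(p)=\operatorname{dist}(p,H)$. We will often use

$$|D(p)-D(q)|\le\operatorname{dist}(p,q).\tag{4}$$

Let $D_k$ be the minimum of $D$ over the ports of customer $k$. Step 3 costs at most $\sum_kD_k$. We will bound this sum directly, without using any sharing between the paths.

### 4.1 The Backbone

**Lemma 2.** *The following statements hold:*

*a) The ball $B(p,t)$ is light whenever $0\le t<D(p)/4$.*

*b) The balls $B_p=B(p,2\rho(p))$, $p\in H$, are pairwise disjoint.*

*c) There are capacities $x'$ of total cost at most $L/\varepsilon+\sum_{p\in H}\rho(p)$ that admit a unit flow from each $p\in H\setminus\{r\}$ to $r$.*

*d) If all links have two points, then $\sum_{p\in H}\rho(p)\le2L/\varepsilon$.*

*Proof.* a) Step 1 ensures $D(p)\le4\rho(p)$ for every point, so $t<\rho(p)$.

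b) If $q$ entered $H$ before $p$, then $\operatorname{dist}(p,q)>4\rho(p)\ge2\rho(p)+2\rho(q)$.

c) For $p\in H\setminus\{r\}$ we have $r\notin B_p$ by b). Hence there is a flow $\psi_p$ of weight $\varepsilon$ from $B(p,\rho(p))$ to $r$. Start with the capacities $x/\varepsilon$, which admit each $\psi_p/\varepsilon$. For each $p$, add the capacity needed to distribute one unit from $p$ to the starting points of $\psi_p/\varepsilon$ along shortest paths. This costs at most $\rho(p)$.

d) With respect to $B_p$, each path of $\psi_p$ has a head of cost more than $\rho(p)$. Therefore

$$\varepsilon\rho(p)\le\sum_{e:\,e\cap B_p\ne\emptyset}c_ex_e.$$

A link with two points meets at most two of the balls. Summing over $p$ proves the claim. □

### 4.2 Thinning the Flows

Many customers may use the same capacity in the LP, whereas Step 3 pays for each of them separately. The next lemma removes most of this sharing near the ports.

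We say that a port $u$ *sees* a point $p$ if $\operatorname{dist}(u,p)\le D(u)/10$.

**Lemma 3.** *Let $Q$ be a set of customers with $D_k>0$ for all $k\in Q$. One can declare some of their ports to be free so that:*

*a) every point is seen by free ports of fewer than $2s$ customers;*

*b) the paths of the flows $\varphi_k$, $k\in Q$, that start at free ports have total weight at least $\frac38|Q|$.*

*Proof.* Two ports *conflict* if they see a common point. In particular, each port conflicts with itself. We maintain a set $Y_k$ of *marked* ports for each $k\in Q$, initially empty. A port of $k$ is *free* if $|Y_k|<s$ and it conflicts with no port of $Y_k$.

As long as some point $p$ is seen by free ports of $2s$ different customers, choose $2s$ such customers, mark one such port for each, and call $p$ a *center*. Each step creates $2s$ marks, and there are never more than $s|Q|$ marks. So the process stops with at most $|Q|/2$ centers. At that time a) holds.

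Call a customer *full* if $|Y_k|=s$. We first bound the number of full customers. Grow a shortest path forest in the incidence graph from all centers, and retain only the paths from marked ports to the centers of their trees. This gives at most $|Q|/2$ disjoint trees.

A marked port $u$ sees some center. It therefore also sees the center of its own tree, which is a nearest one. This has two consequences:

- The retained path from $u$ costs at most $D(u)/10<\operatorname{dist}(u,r)$, so it avoids $r$.
- Two marked ports of one customer lie in different trees, because they do not conflict.

Every full customer thus has ports in $s$ of the trees. By sparsity there are at most $|Q|/2$ full customers.

Now let $k$ be a customer that is not full. Each port $u'$ of $k$ that is not free conflicts with some $u\in Y_k$. By (4),

$$\operatorname{dist}(u,u')\le\frac{D(u)+D(u')}{10}\le\frac{2D(u)+\operatorname{dist}(u,u')}{10}.$$

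Hence $u'\in B(u,\frac29D(u))$. This ball is light by Lemma 2a), so the paths of $\varphi_k$ starting in it have weight less than $\varepsilon$. Altogether, the paths of $\varphi_k$ from ports that are not free have weight at most $s\varepsilon=1/8$.

The weight starting at free ports is therefore at least $|Q|-|Q|/2-|Q|/8$. □

### 4.3 Paying for the Customer Paths

We apply Lemma 3 to the sets $Q_t=\{k\in R:D_k>t\}$ for all $t>0$. Charging the whole LP value at each distance scale would lose the number of scales. We avoid this by making the length of a head proportional to the distance of its port from $H$, independently of $t$.

Fix $b\in(0,1/10]$. For a path from a port $u$ with $D(u)>0$, its *$b$-head* is its head with respect to $B(u,bD(u))$.

**Lemma 4.** *Let $\alpha>0$. Suppose that for every $t>0$ one can select paths of total weight at least $\alpha|Q_t|$ from the flows of $Q_t$, so that each link lies in $b$-heads of selected paths of at most $N$ customers. Then*

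$$\sum_{k\in R}D_k\le\frac N\alpha\cdot\frac{2+1/b}{1-b}\cdot L.$$

*Proof.* Put $\Delta_e=\max_{p\in e}D(p)$. Fix $t$ and a selected path starting at $u$. Then $D(u)>t$. Every link $e$ of its $b$-head meets $B(u,bD(u))$, so (4) gives

$$(1-b)t<(1-b)D(u)\le\Delta_e\le(1+b)D(u)+c_e.\tag{5}$$

The upper bound in (5) implies

$$\min\Big\{1,\frac{c_e}{bD(u)}\Big\}\,\Delta_e\le\frac{1+b}{b}\,c_e+c_e=\Big(2+\frac1b\Big)c_e.$$

The $b$-head costs more than $bD(u)$, so these minima sum to at least one over its links. Thus

$$1\le\Big(2+\frac1b\Big)\sum_{e\text{ in the }b\text{-head}}\frac{c_e}{\Delta_e}.$$

Multiply by the weight of the path and sum over all selected paths. A link $e$ receives weight at most $Nx_e$. By (5) it receives none unless $\Delta_e>(1-b)t$. Consequently,

$$\alpha|Q_t|\le N\Big(2+\frac1b\Big)\sum_{e:\,\Delta_e>(1-b)t}\frac{c_ex_e}{\Delta_e}.$$

Now integrate over $t>0$. On the left, $\int_0^\infty|Q_t|\,dt=\sum_kD_k$. On the right, the term of $e$ is present on an interval of length $\Delta_e/(1-b)$. □

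*Proof of Theorem 1.* Take the link system of Lemma 1, with $s=2\kappa(G)+2$.

We use the following result of Goemans and Williamson [11]. If capacities in an undirected graph admit a unit flow from each terminal to the root, then a Steiner tree of at most twice their cost can be found in polynomial time. By Lemma 2c) and d), the backbone therefore costs at most $6L/\varepsilon=48sL$.

For each $t$, apply Lemma 3 to $Q_t$ and select the paths from free ports. Let $b=1/10$. If a link lies in the $b$-head of such a path, the port sees one of its two points. Lemma 4 thus applies with $\alpha=3/8$ and $N=4s$, and gives

$$\sum_kD_k\le\frac{32s}{3}\cdot\frac{40}{3}\,L\le143sL.$$

The total cost is at most $191sL\le400(\kappa(G)+1)L$.

The algorithm need not know $\kappa(G)$. Since $\kappa(G)\le|R|$, it can try all values and return the cheapest solution. □

## 5 Lower Bounds

We now show that a large contact number always allows a bad set cover instance to be placed in the network, provided the root is universal.

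*Proof of Theorem 2.* Take $m$ pieces and $m$ customers as in Definition 2. For each of these customers $k$, fix a list $N_k$ of exactly $\kappa$ adjacent pieces. If piece $j$ occurs in $n_j$ lists, give it the weight $\omega_j=1+n_j/\kappa$. The weights sum to $2m$.

Independently for each $k$, choose a uniformly random sublist $N'_k\subseteq N_k$ of size $\lceil\kappa/2\rceil$. A *cover* is a set of pieces meeting every $N'_k$. Put

$$t=\Big\lfloor\tfrac14\log_2\kappa\Big\rfloor,\qquad\beta=\frac t{2\kappa}.$$

We claim that, with positive probability, every cover has weight greater than $\beta m$.

Fix a set $W$ of weight at most $\beta m$. Then $|W|\le\beta m$, and

$$\sum_k|N_k\cap W|=\sum_{j\in W}n_j\le\kappa\beta m=\frac{tm}2.$$

So at least $m/2$ customers satisfy $|N_k\cap W|\le t$. For large $\kappa$, the sublist of such a customer avoids $W$ with probability at least

$$\prod_{i=0}^{t-1}\frac{\lfloor\kappa/2\rfloor-i}{\kappa-i}\ge4^{-t}\ge\kappa^{-1/2}.$$

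Hence $W$ is a cover with probability at most $\exp(-m/(2\sqrt\kappa))$. There are at most $\exp(\beta m(1+\ln(1/\beta)))$ sets of size at most $\beta m$. Since $\beta(1+\ln(1/\beta))=O(\kappa^{-1}\log^2\kappa)$, the union bound proves the claim once $\kappa$ exceeds an absolute constant.

Fix sublists as in the claim. All opening costs are zero, and the edge costs are as follows:

- edges inside a piece cost zero;
- one edge from $r$ to piece $j$ costs $\omega_j$;
- for each chosen customer $k$ and each piece in $N'_k$, one assignment edge between them costs zero;
- the edges from $r$ to all other customers cost zero;
- every remaining edge costs $2m+1$.

A solution either uses an edge of the last kind or pays for a cover. So $OPT>\beta m$.

For the LP, put $2/\kappa$ on the chosen root arc of each piece, on an arborescence spanning the piece from there, and on the opening variables of its facilities. Assign each chosen customer uniformly to the pieces in its sublist. Assign all other customers to $r$. This solution is feasible and costs $4m/\kappa$. The ratio is greater than $\beta\kappa/4=t/8$.

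For $CF_R$, use the same commodity flows and set all common flow variables to zero. The model then requires each arc to carry any two distinct commodities together. Raising the positive core arc values to $4/\kappa$ achieves this at twice the cost. □

The first two examples show that neither theorem can be improved in its order of growth. The other two concern the hypotheses.

**Example 1 (Linear gap).** Join $n>q$ facilities of opening cost one to the root. Introduce a customer for each $q$-subset of these facilities, adjacent to that subset, and let all edge costs be zero. Then $\kappa=q$ and $OPT=n-q+1$, while the LP value is at most $n/q$. The resulting lower bound on the gap tends to $\kappa$ as $n$ grows.

**Example 2 (Logarithmic gap).** Let the core be a star with center $r$ and $n$ leaves, all facilities. Join $n$ customers to every core node. Then $\kappa=n$ and the root is universal. For any costs this is uncapacitated facility location, with opening cost $f_i+c_{ri}$ at leaf $i$. The greedy algorithm is within $O(\log n)$ of the LP value [18]. Thus $\gamma(G)=\Theta(\log\kappa)$.

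**Example 3 (Theorem 2 needs a condition on the root).** Let the core be a path consisting of $r$ followed by $n^2$ facilities. Join these facilities to $n$ customers in cyclic order, one customer per facility. Consecutive blocks of length $n$ show that $\kappa=n$.

Given a fractional solution, buy the longest initial segment whose forward arcs all have value at least $1/2$. By (1), each customer has at least half of its assignment there. Serve it by the adjacent facility of the segment that minimizes $c_{ik}+f_i$. Since facilities are not shared, the total cost is at most twice the fractional cost.

**Example 4 (Theorem 1 needs an R model and an undirected core).** Following [12], join $r$ by an edge of cost one to a node adjacent to $n$ facilities. A single customer is adjacent to these facilities, and all other costs are zero. The network is planar and $\kappa=1$. The facility-based cut model has value $1/n$, while $OPT=1$.

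If directed cores are allowed, then $\kappa\le1$ includes all directed Steiner tree instances. Their cut relaxation has a polynomial gap [21].

## 6 More General Cost Structures

Fix $h\ge4$, which is no restriction. Let $d\ge1$ be an integer such that every simple graph without a $K_h$ minor has at most $d$ times as many edges as nodes [19, 26]. We use two published results.

- **Orientations** [15]. If every subgraph of a graph has at most $a$ times as many edges as nodes, for an integer $a$, then the graph has an orientation with all out-degrees at most $a$. It can be found by a flow computation.
- **Node-weighted Steiner trees** [5]. In a graph without a $K_h$ minor, suppose that node capacities admit a unit flow from each terminal to the root, and that the terminals and the root cost nothing. Then a Steiner tree costing at most a constant $g_h$ times the cost of the capacities can be found in polynomial time.

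### 6.1 Node Costs

A core node will become a link with many points. Many customers can reach such a link through different points, so Lemma 3 alone does not limit its use. We need a second thinning step.

*Proof of Theorem 3.* Start with a fractional solution $(x,z)$, and put

$$s=2d+1,\qquad\varepsilon=\frac1{8s},\qquad d'=6s(d+1),\qquad\eta=\frac1{8d'}.$$

**Step 1: Removing opening costs.** Pay in advance for all facilities with $z_i\ge1/(2d)$. This costs at most $2d\sum_if_iz_i$.

Orient the assignment edges with out-degrees at most $d$. Consider an edge $\{i,k\}$ with $z_i<1/(2d)$. If it is directed away from $k$, delete it. Otherwise, add $f_i$ to its cost. The additions raise the fractional cost by at most $d\sum_if_iz_i$.

Each customer loses at most half of its assignment. Rescale its remaining assignment to one, and double the core and opening variables. We obtain a fractional solution of an instance in which opening costs can be set to zero. Its cost is $O(d)$ times the original fractional cost.

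**Step 2: The link system.** For each edge $e$ and each end $v$ of $e$, create a point $(v,e)$. Identify all points $(r,e)$ with $r$. The points $(k,e)$ are the ports of customer $k$.

Each edge becomes a link on its two points, with the cost of the edge and the total value of its arcs as capacity. Each core node $v\ne r$ becomes a link on all points $(v,e)$, with cost $w_v$ and capacity $x(\delta^-(v))$. As in Lemma 1, we obtain the flows $\varphi_k$, the value $L$ is the fractional cost, and solutions translate back without extra cost.

Let $\hat G$ be the incidence graph together with the customers, each joined to its ports. It is a subdivision of a subgraph of $G$, so it has no $K_h$ minor. If $q$ customers each have ports in $s$ out of $m$ disjoint trees, contracting the trees gives $sq\le d(q+m)$. Hence $q\le m$, and the system is $s$-sparse.

Pay in advance for all links of capacity at least $\eta$, and set their costs to zero. This costs at most $L/\eta$. From now on all distances refer to the new costs. By Observation 1a),

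$$\text{every exit link has capacity less than }\eta.\tag{6}$$

We run Algorithm 1 on this system.

**Step 3: The backbone.** Consider the disjoint balls $B_p$ and the flows $\psi_p$ from Lemma 2. Join each ball to every link that meets it without being contained in it. Such a link is contained in none of the balls. By Observation 1b), the resulting bipartite graph is a minor of $\hat G$. Orient it with out-degrees at most $d$.

Delete from $\psi_p$ the paths whose exit link is an out-neighbor of $B_p$. By (6), the deleted weight is at most $d\eta\le\varepsilon/2$. Every link now lies in remaining heads of at most $d$ of these flows. A head in $\psi_p$ costs more than $\rho(p)$, so

$$\frac\varepsilon2\sum_{p\in H}\rho(p)\le dL.$$

Apply [5] to the incidence graph, giving the links the capacities of Lemma 2c) and the points cost zero and capacity one. The backbone costs at most $g_h(1+2d)L/\varepsilon$.

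**Step 4: The customer paths.** Fix $t>0$, apply Lemma 3 to $Q_t$, and keep the paths from free ports. Let $b=1/21$, and call $B(u,bD(u))$ the *small ball* of port $u$.

If the small balls of $u$ and $u'$ meet, then (4) gives

$$\operatorname{dist}(u,u')\le\frac{2b}{1-b}\,D(u')=\frac{D(u')}{10}.$$

So $u'$ sees $u$. By Lemma 3a), the free ports whose small balls meet that of $u$ belong to fewer than $2s$ customers.

Define a bipartite graph $\Gamma$ by joining customer $k$ to link $e$ if $e$ is the exit link of the $b$-head of a kept path of $k$. We claim that every subgraph of $\Gamma$ has at most $d'$ times as many edges as nodes.

Take a subgraph with customers $Q'$, links $E'$ and $I$ edges. For each edge, choose as its *witness* the starting port of a path that gives rise to it. Sample each customer of $Q'$ independently with probability $1/(2s)$. A witness *survives* if its customer is sampled and its small ball meets no small ball of a witness of another sampled customer. This has probability at least

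$$\frac1{2s}\Big(1-\frac1{2s}\Big)^{2s-1}\ge\frac1{6s}.$$

Let $Z_k$ consist of $k$, the small balls of its surviving witnesses, and the links contained in these balls. The sets $Z_k$ are disjoint and connected in $\hat G$.

Consider an edge $\{k,e\}$ whose witness survives. The link $e$ is adjacent to a point of $Z_k$. It cannot belong to $Z_j$ for $j\ne k$, since then all its points would. At most $|E'|$ of these edges have $e\in Z_k$. The others form a minor of $\hat G$, obtained by contracting the sets $Z_k$. Taking expectations gives

$$\frac I{6s}\le|E'|+d(|Q'|+|E'|),$$

which proves the claim.

Orient $\Gamma$ with out-degrees at most $d'$. Delete each kept path whose exit link is an out-neighbor of its customer. By (6), each customer loses weight at most $d'\eta=1/8$. Weight at least $|Q_t|/4$ remains.

A link is now an exit link for at most $d'$ customers. If it occurs earlier in a $b$-head, it is contained in the small ball, so the port sees all its points. This happens for fewer than $2s$ customers. Lemma 4 therefore applies with $\alpha=1/4$ and $N=d'+2s$, and gives $\sum_kD_k=O(d^2)L$.

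All costs are within a factor depending only on $h$ of the original fractional cost. The sampling occurs only in the analysis, so the algorithm is deterministic. □

Taking the groups as customers, setting assignment and opening costs to zero, and trying every root gives the following consequence.

**Corollary 2.** *For fixed $h$, the undirected group Steiner tree problem with edge and node costs has a polynomial-time constant-factor approximation on instances where the graph, extended by one node per group adjacent to the members of that group, has no $K_h$ minor. This includes planar graphs in which each group lies on its own face.*

### 6.2 Assignment Through a Copper Network

The assignment graph can be dense even though the physical network is planar, because many copper routes share cables. We can handle this case when the copper layer meets the core only at the ends of its routes.

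Let $G^+$ consist of the core and a disjoint set $Y\supseteq R$ of *copper nodes*. Edges inside $Y$ and between $Y$ and $F$ have nonnegative lengths, unrelated to the core costs. Let $\ell(i,k)$ be the length of a shortest path from facility $i$ to customer $k$ whose nodes other than $i$ all lie in $Y$. Whenever such a path exists, the ConFL instance has an assignment edge of cost $\mu_k\ell(i,k)$, where $\mu_k\ge0$ is the demand of $k$.

**Corollary 3.** *If $G^+$ has no $K_h$ minor, then $CUT_R$ has gap $O(h\sqrt{\log h})$ on these instances. With node costs, its gap is bounded by a function of $h$.*

*Proof.* Given a fractional solution, put $a_k=\sum_i\ell(i,k)x_{ik}$. Let $Y_k$ be the ball of radius $2a_k$ around $k$ in $G^+[Y]$. Scan the customers by nondecreasing $a_k$, and select $k$ if $Y_k$ is disjoint from the balls already selected.

Form a new instance with only the selected customers. Join each of them, at cost zero, to the facilities with $\ell(i,k)\le2a_k$. These facilities are adjacent to the connected set $Y_k$, so the new network is a minor of $G^+$.

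By Markov's inequality, these facilities carry at least half of the assignment of $k$. Rescaling the assignments and doubling the core and opening variables gives a fractional solution of the new instance. Round it by Theorem 1 or Theorem 3.

Every original customer $j$ has a selected customer $k$ with $a_k\le a_j$ and $Y_k\cap Y_j\ne\emptyset$. It therefore reaches an open facility within length $2a_j+4a_k\le6a_j$. The true assignment cost is at most six times the fractional assignment cost. □

## 7 Conclusion

On undirected networks, the metric assumption behind the known guarantees for the customer-based cut model can be replaced by a structural one. A bounded contact number gives a bounded gap for all edge and opening costs. When the root is universal, this condition is also necessary, and common flow variables do not enlarge the family of network classes with a bounded gap. The facility-based cut model has no such guarantee even on planar networks.

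We have not optimized the constants, and they are far larger than the gaps observed in [12]. Three questions remain open. The first is the exact gap on planar networks. The second is the dependence on an excluded minor $K_h$, which our results place between $\Omega(\log h)$ and $O(h\sqrt{\log h})$. The third is a characterization for roots that are not universal, where Example 3 shows that a different parameter is needed.

## References

[1] N. Bansal and S. W. Umboh. Tight approximation bounds for dominating set on graphs of bounded arboricity. *Information Processing Letters*, 122, 2017.

[2] M. Bateni, E. D. Demaine, M. Hajiaghayi, and D. Marx. A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting. In *STOC*, 2016.

[3] C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng, and W. Zhu. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. In *ESA*, 2024.

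[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[5] E. D. Demaine, M. Hajiaghayi, and P. N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 10(3), 2014.

[6] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Approximating connected facility location problems via random facility sampling and core detouring. In *SODA*, 2008.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[8] Z. Friggstad and R. Mousavi. An $O(\log k)$-approximation for directed Steiner tree in planar graphs. In *ICALP*, 2023.

[9] Z. Friggstad and R. Mousavi. A constant-factor approximation for quasi-bipartite directed Steiner tree on minor-free graphs. In *APPROX*, 2023.

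[10] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37, 2000.

[11] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

[12] S. Gollowitzer and I. Ljubić. MIP models for connected facility location: A theoretical and computational study. *Computers & Operations Research*, 38:435–449, 2011. Model names follow the preprint of September 2009.

[13] F. Grandoni and T. Rothvoß. Approximation algorithms for single and multi-commodity connected facility location. In *IPCO*, 2011.

[14] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: A network design problem for multicommodity flow. In *STOC*, 2001.

[15] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279, 1965.

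[16] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 36, 2007.

[17] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[18] D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22, 1982.

[19] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 4, 1984.

[20] M. Leitner, I. Ljubić, J. J. Salazar-González, and M. Sinnl. On the asymmetric connected facility location polytope. In *ISCO*, 2014.

[21] S. Li and B. Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. In *SODA*, 2022.

[22] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[23] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.

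[24] P. Slavík. The errand scheduling problem. Technical report, SUNY Buffalo, 1997.

[25] C. Swamy and A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica*, 40, 2004.

[26] A. Thomason. An extremal function for contractions of graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

[27] Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[28] Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

[29] Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
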